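\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cF}{\mathcal F_{\mu,L}}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rs}{\rho_{\rm sp}}
\newcommand{\ii}{\mathrm i}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}

\title{The Least Dimension of Worst-Case Heavy-Ball Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the least dimension in which the heavy-ball method with Polyak's
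tuning attains its worst-case exponential rate on smooth strongly convex
functions. Pasechnyuk-Vilensky and Tak\'a\v{c} computed this rate and
realized it from rest in dimension five. The least dimension is four for
condition numbers strictly between $\kappa_1\approx7.73$ and
$\kappa_2\approx71.15$, except at the convergence threshold $9+4\sqrt5$,
where it is one. For all other condition numbers it is two. In the least
dimension, a single trajectory from rest stays within a constant factor of
the worst case at all horizons. In every smaller dimension the exponential
rate is strictly smaller, even with arbitrary initial momentum. Away from
the threshold we also prove that the worst-case error after $N$ steps,
divided by the $N$th power of the rate, has a positive limit. The proofs
combine a slow deformation of one explicit planar trajectory with a
rigidity theorem: near-worst trajectories spend all but boundedly many
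steps close to isometric copies of one self-similar orbit, up to scale.
\end{abstract}

\section{Introduction}

On quadratics, the worst-case rate of the heavy-ball method is already
attained on the line. On general smooth strongly convex functions it
depends on the dimension. For Polyak's tuning we determine the dimension at
which this dependence stops, and we describe the trajectories that come
within a constant factor of the worst case.

\paragraph{Problem setting}
Fix $0<\mu<L$ and put $\kappa=L/\mu$. A function on $\R^d$ belongs to
$\cF(\R^d)$ if it is $\mu$-strongly convex and its gradient is
$L$-Lipschitz. Its minimizer is $x^\star$. We study the method of
Polyak~\cite{Polyak},
\begin{equation}\label{eq:hb}
 x_{k+1}=x_k-\frac{4\nabla f(x_k)}{(\sqrt L+\sqrt\mu)^2}+q^2(x_k-x_{k-1}),
 \qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{equation}
Its state is $S_k=(x_{k-1}-x^\star,x_k-x^\star)$. A trajectory starts
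\emph{from rest} if $x_{-1}=x_0$. Let $W_N^{(d)}$ be the supremum of
$\norm{x_N-x^\star}/\norm{x_0-x^\star}$ over $f\in\cF(\R^d)$ and
trajectories from rest with $x_0\ne x^\star$, and put
\[
 W_N=\sup_{d\ge1}W_N^{(d)},\qquad \rho=\limsup_{N\to\infty}W_N^{1/N}.
\]
We write $\varphi=(1+\sqrt5)/2$ and $\kappa_c=9+4\sqrt5$, so that
$\kappa=\kappa_c$ means $\varphi q=1$.

\paragraph{Previous results and the role of the dimension}
Lessard, Recht and Packard~\cite{LRP} found a scalar function on which
\eqref{eq:hb} approaches a cycle. Badithela and Seiler~\cite{BS} showed
that global convergence is lost at $\kappa_c$, through a scalar
three-cycle. No constant tuning accelerates, either in the
plane~\cite{GTD} or on the line~\cite{FHDA}. Hernanz~\cite{Hernanz}
found the best rate over all constant tunings to first order in
$1/\kappa$. His lower bound uses two dimensions for arbitrary initial
pairs and three from rest.

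The closest work is that of Pasechnyuk-Vilensky and Tak\'a\v{c}~\cite{PT}.
They compute $\rho$ for every $\kappa$ through orthogonal sums of at most
two planar spirals. Their main theorem~\cite[Theorem~2.1]{PT} states that
\begin{equation}\label{eq:old}
 c_\kappa\rho^N\le W_N^{(5)}\le W_N\le C_\kappa\rho^N\qquad(N\ge0),
\end{equation}
with the lower bound given by one function of five variables. It also
realizes the rate $\rs$ of a special spiral from rest in dimension three.
Both constructions spend one coordinate on the initial condition. The same
is true of their extension to other momentum
methods~\cite[Corollary~4.8]{PT2}. For Nesterov's method, Pokutta and
Stellato~\cite{PS} obtain the exact rate from mixtures of spirals, and for
particular condition numbers they give planar worst cases from rest. These
results leave open how many dimensions are needed in \eqref{eq:old}, and
whether $W_N/\rho^N$ converges.

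\paragraph{Main results}
Theorem~\ref{thm:main} replaces the dimension five in \eqref{eq:old} by an
explicit $d_*(\kappa)\in\{1,2,4\}$, and shows that every smaller dimension
has a strictly smaller exponential rate. It also lowers the dimension for
the special spiral from three to two. Theorem~\ref{thm:limit} sharpens the
two-sided bound on $W_N$ to $W_N\sim\Lambda_\kappa\rho^N$ for
$\kappa\ne\kappa_c$. Theorem~\ref{thm:turnpike} describes all trajectories
that are worst up to a constant factor.

\paragraph{Methods and relation to control theory}
We use the interpolation theory of~\cite{THG,AM} and take the optimal
spectra and their dual certificates from~\cite{PT}. That classification is
partly computer-assisted. The facts we need from it are collected in
Theorem~\ref{thm:PT}. Our own numerical input is one short table.

To start from rest without an extra coordinate, we follow an explicit
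trajectory of a piecewise quadratic function with triangular symmetry, and
then change its frequencies and growth exponent slowly. Functions with
polygonal symmetry were used to construct cycles in~\cite{GTD}. For the
converse, the dual certificate forces certain interpolation inequalities
to be almost tight at almost every time. This step follows the passage
from strict dissipativity to the turnpike property in optimal
control~\cite{FG}. Tightness at each time, rather than on average, then
forces the frequency components to be circular and mutually orthogonal.
The proof of Theorem~\ref{thm:limit} creates slack in additional
coordinates, an idea taken from~\cite[Lemma~A.8]{PT}.

\section{Polyak's tuning in fixed dimension}

Throughout, $c$ and $C$ are positive constants that depend only on
$\kappa$ and may change from line to line. Other dependencies are shown by
subscripts.

\subsection{Least dimension and exact asymptotics}
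Following~\cite{PT}, let $\rs$ be the unique positive root $\varrho$ of
\[
 \varrho^2(\varrho^2+1)-2q\varrho(\varrho^2-\varrho+1)-q^2(\varrho^2+1)=0,
\]
and let $G_1\in(1.03329,1.03330)$ solve $32G^3-36G^2+4G-1=0$. The equation
$\cosh(\log\rs)=G_1$ holds at two condition numbers,
$\kappa_1\approx7.73195$ and $\kappa_2\approx71.14732$. Define
\[
 d_*(\kappa)=\begin{cases}
 1,&\kappa=\kappa_c,\\
 2,&1<\kappa\le\kappa_1\ \text{or}\ \kappa\ge\kappa_2,\\
 4,&\kappa_1<\kappa<\kappa_2\ \text{and}\ \kappa\ne\kappa_c.
 \end{cases}
\]

\begin{theorem}[Least dimension]\label{thm:main}
Let $\kappa>1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Some $f\in\cF(\R^{d_*})$ has a trajectory from rest with
\[
 \norm{x_N-x^\star}\ge c\rho^N\norm{x_0-x^\star}>0\qquad(N\ge0).
\]
Hence $c\rho^N\le W_N^{(d)}\le C\rho^N$ for all $N\ge0$ and $d\ge d_*$.
\item If $d<d_*$, there is $\bar\rho<\rho$ such that
$\norm{S_N}\le C\bar\rho^{\,N}\norm{S_0}$ for all $f\in\cF(\R^d)$, all
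initial pairs and all $N\ge0$.
\item Some $f\in\cF(\R^2)$ has a trajectory from rest with
$\norm{x_N-x^\star}\ge c\rs^N\norm{x_0-x^\star}>0$ for all $N\ge0$.
\end{enumerate}
\end{theorem}
The proof closes Subsection~\ref{sec:rigid}. In particular, scalar
functions attain the rate $\rho$ at exactly one condition number. The
constant in (c) depends on $\kappa$, whereas the three-dimensional example
of~\cite{PT} has the constant $1/\sqrt5$.

\begin{theorem}[Asymptotic constant]\label{thm:limit}
For $\kappa\ne\kappa_c$ the limit
$\Lambda_\kappa=\lim_{N\to\infty}W_N/\rho^N$ exists and lies in
$(0,\infty)$.
\end{theorem}
Appendix~\ref{app:limit} contains the proof.

\subsection{Interpolation and optimal spectra}
Normalize $x^\star=0$ and $f(0)=0$, and write
$f(x)=\frac{L+\mu}4\norm x^2-\frac{L-\mu}2\psi(x)$. Then $f\in\cF$ exactly
when $\psi$ belongs to the class $\cS$ of functions with $1$-Lipschitz
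gradient, $\psi(0)=0$ and $\nabla\psi(0)=0$. The method becomes
\begin{equation}\label{eq:rec}
 x_{k+1}+q^2x_{k-1}=2q\nabla\psi(x_k).
\end{equation}
For any vectors $(x_k)_{k\ge-1}$ and real numbers $(h_k)_{k\ge0}$ put
\begin{equation}\label{eq:D}
\begin{gathered}
 \sigma_k=\frac{x_{k+1}+q^2x_{k-1}}{2q},\qquad
 p_k=x_k+\sigma_k,\qquad y_k=x_k-\sigma_k,\qquad
 h_k^*=\ip{p_k}{y_k}-h_k,\\
 D_{ij}=h_i-h_j-\ip{y_j}{p_i-p_j}=h_i+h_j^*-\ip{p_i}{y_j}.
\end{gathered}
\end{equation}
We call $(p_k,y_k,h_k)$ the \emph{datum} at time $k$. The sequence
$(x_k,h_k)$ is \emph{admissible} if all $h_k$, $h_k^*$ and $D_{ij}$ are
nonnegative. These three quantities add under orthogonal sums, and
$h_k+h_k^*\le\norm{x_k}^2$.

\begin{lemma}[Interpolation~\cite{THG,AM}]\label{lem:interp}
A sequence in $\R^d$ is admissible if and only if it satisfies
\eqref{eq:rec} for some $\psi\in\cS$ on $\R^d$, with
\begin{equation}\label{eq:h}
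 h_k=\tfrac12\ip{p_k}{y_k}+\ip{\sigma_k}{x_k}-2\psi(x_k).
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi_k$ be the function value prescribed by \eqref{eq:h}. Expanding,
\[
 \tfrac12D_{ij}=\tfrac14\bigl(\norm{x_j-x_i}^2-\norm{\sigma_j-\sigma_i}^2\bigr)
 +\psi_j-\psi_i-\tfrac12\ip{\sigma_i+\sigma_j}{x_j-x_i}.
\]
The numbers $h_k/2$ and $h_k^*/2$ are the same expressions with one index
replaced by the minimizer. Their nonnegativity is the interpolation
criterion for $\cS$, which holds for arbitrary index sets;
see~\cite[Theorem~A.2]{PT} for this form.
\end{proof}
We always equip a trajectory with the values \eqref{eq:h}.

A \emph{spectrum} consists of frequencies $\omega_1,\dots,\omega_r\in[0,\pi]$
and amplitudes $b_j\ge0$ with $\sum b_j^2=1$. A bar denotes the average
with weights $b_j^2$. For $u,\gamma\in\R$, $s\ge0$ and $m\ge1$ put
\begin{equation}\label{eq:slack}
\begin{gathered}
 g(\omega)=\sin^2\omega-u^2,\qquad
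 \lambda_m^\pm(\omega)=g(\omega)(\cosh ms-\cos m\omega)\pm2u\sin\omega\sin m\omega,\\
 \chi_m=\frac{\sinh ms}{\sinh s},\qquad
 \ell_m=\bar\lambda_m^-+\gamma\chi_m,\qquad
 \upsilon_m=\bar\lambda_m^+-\gamma\chi_m,
\end{gathered}
\end{equation}
with $\chi_m=m$ at $s=0$. These are the lag slacks of~\cite{PT}, where
$\gamma$ is called $d$. The \emph{wave} with exponent $t\ne0$ is the
sequence in $\C^r=\R^{2r}$ given by
\begin{equation}\label{eq:wave}
 x_k=e^{kt}\bigl(b_je^{\ii k\omega_j}\bigr)_{j\le r},\qquad
 h_k=\tfrac12\bigl(\bar g-\gamma/\sinh t\bigr)e^{2kt},
\end{equation}
where we take $u=\sinh(t-\log q)$ and $s=|t|$. The $j$th component of
$\sigma_k$ is that of $x_k$ multiplied by $\cosh(t-\log q+\ii\omega_j)$.
Substitution in \eqref{eq:D} gives
\begin{equation}\label{eq:waveD}
 h_k^*=\tfrac12\bigl(\bar g+\gamma/\sinh t\bigr)e^{2kt},\qquad
 D_{k,k+m}=e^{(2k+m)t}\ell_m,\qquad D_{k+m,k}=e^{(2k+m)t}\upsilon_m .
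\end{equation}

\begin{definition}[Spectral path]\label{def:path}
Let $T\ne0$. A \emph{path to $T$} with $r$ frequencies is a Lipschitz map
$\tau\mapsto(V,\gamma,(\omega_j,b_j)_{j\le r})$ on $[0,|T|]$ with the
following properties.
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item At $\tau=0$ we have $V=\log\varphi$, $\gamma=0$, $\omega_1=2\pi/3$
and $b_1=1$.
\item With $u=\sinh V(\tau)$ and $s=\tau$, all $\ell_m$ and $\upsilon_m$
are nonnegative, and $|\gamma|<\bar g\sinh\tau$ for $\tau>0$.
\item $V$ has Lipschitz constant less than one, and $V(|T|)=T-\log q$.
\end{enumerate}
\end{definition}

\begin{theorem}[Pasechnyuk-Vilensky and Tak\'a\v{c}~\cite{PT}]\label{thm:PT}
Every trajectory, in every dimension, satisfies
\begin{equation}\label{eq:upper}
 \norm{S_N}\le C\rho^N\norm{S_0}\qquad(N\ge0).
\end{equation}
Each of $\rho$ and $\rs$ equals one exactly at $\kappa_c$. Let
$\kappa\ne\kappa_c$, $T=\log\rho$ and $r=d_*/2$.
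\begin{enumerate}[label=\textup{(\alph*)}]
\item There is a path to $\log\rs$ with one frequency. There is a path to
$T$ with $r$ frequencies whose final amplitudes are all positive.
\item At the end of the latter path, $\ell_1=\upsilon_3=0$. There are
weights $w_2,w_3,w_5\ge0$ with sum one and $w_3>0$, and a set $\Omega$
containing the frequencies, such that
\begin{equation}\label{eq:Phi}
 \Phi(\omega):=\lambda_1^-(\omega)+\sum_m\frac{w_m}{\chi_m}\lambda_m^+(\omega)
 \le-c\prod_{\omega'\in\Omega}(\cos\omega-\cos\omega')^2\qquad(\omega\in\R).
\end{equation}
\item If $\kappa\notin[\kappa_1,\kappa_2]$, then $\Omega=\{\omega_1\}$ with
$\pi/2<\omega_1<\pi$. If $\kappa\in[\kappa_1,\kappa_2]$, then $w_2>0$,
$\upsilon_2=0$ and $\Omega=\{\omega_1,\omega_2\}$, where
\[
 -0.51<\cos\omega_1<-0.48,\qquad 0.23<\cos\omega_2<0.29.
\]
At $\kappa_1$ and $\kappa_2$ the point $\omega_2$ carries no mass, and we
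put $b_2=0$.
\end{enumerate}
\end{theorem}

We indicate where these statements are found in~\cite{PT}. The bound
\eqref{eq:upper} is Theorem~2.1 with the last paragraph of Appendix~C.5.
The values at $\kappa_c$ are in Theorem~2.2 and its proof. Paths with one
frequency follow the special spiral of Proposition~2.7,
\[
 u=1-\frac1{2\cosh\tau},\qquad \cos\omega_1=-\frac1{2\cosh\tau},\qquad
 \gamma=\bar g\tanh\tau\sinh\tau,
\]
on which $0\le V'\le1/4$. The path to $T$ continues along the family $P_1$
of Proposition~B.7 once $\cosh\tau$ exceeds $(1+\sqrt3)/2$. The path with
two frequencies follows $P_5$ and then $P_2$ (Theorem~B.18,
Proposition~B.19 and Theorem~B.13). These arcs are analytic up to their
endpoints, agree at the junctions and satisfy $|V'|<1$. On $P_5$ the mass
$b_2^2$ is $\cosh\tau-1$ times a positive analytic function, so $b_2$ is
Lipschitz at $\tau=0$ too. Parts (b) and (c) are contained in the same
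results and their proofs, together with the factorization of the spiral
certificate in Appendix~B.3.

We call the wave with exponent $\log\rho$ at the end of its path the
\emph{extremal wave}, and denote it by $(X_k,H_k)_{k\in\Z}$. It spans
$\R^{d_*}$.

\subsection{Realization from rest}
The extremal wave has tight interpolation inequalities at every time, so
it cannot be perturbed freely. We first reach a wave of smaller exponent
that has slack. Put $\varpi=e^{2\pi\ii/3}$.

\begin{proposition}[A planar start]\label{prop:seed}
There is a piecewise quadratic $\psi\in\cS$ on $\C$, independent of $q$,
with the following property. For every $q\in(0,1)$, the trajectory with
$x_{-1}=x_0=1$ satisfies $x_k/(\varphi q\varpi)^k\to a$ for some $a>0$, and
$h_k=h_k^*\ge c(\varphi q)^{2k}$ for all $k\ge0$.
\end{proposition}
Appendix~\ref{app:seed} contains the proof. This function already gives
exponential divergence from rest in the plane for every $\kappa>\kappa_c$.

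Now fix a path to some $T\ne0$. Put $t(\tau)=V(\tau)+\log q$, and let
$(X^\tau,H^\tau)$ be the wave with exponent $t(\tau)$ whose spectrum and
$\gamma$ are those of the path at $\tau$. Its first member is
$X^0_k=(\varphi q\varpi)^k$, placed in the first plane.

\begin{lemma}[Slack along a path]\label{lem:path}
For $0\le\tau\le|T|$, the exponent $t(\tau)$ has the sign of $T$ and
$|t(\tau)|\ge c$. The wave $X^\tau$ satisfies $h_0,h_0^*\ge c$ and
$\ell_m,\upsilon_m\ge c(|T|-\tau)$ for all $m\ge1$.
\end{lemma}

The slack is proportional to the remaining length of the path. We may
therefore move along the path at a small multiple of that length per step.

\begin{proposition}[Slow deformation]\label{prop:slow}
For a path to $T$ with $r$ frequencies there are $\theta>0$ and an integer
$k_0$ with the following property. Let $\delta_k\in(0,|T|]$ satisfy
\[
 \delta_k=|T|\quad(0\le k\le k_0),\qquad
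 |\log(\delta_{k+1}/\delta_k)|\le\theta\quad(k\ge0),
\]
and put $R_k=\exp\sum_{0\le i<k}t(|T|-\delta_i)$. Then there is an
admissible sequence in $\R^{2r}$ with $x_{-1}=x_0$ and $\norm{x_0}=1$ such
that
\[
 \norm{x_k}\le CR_k,\quad h_k,h_k^*\ge cR_k^2\quad(k\ge0),\qquad
 D_{ij}\ge c\,\delta_iR_iR_j\quad(i,j\ge k_0,\ i\ne j).
\]
The constants do not depend on $(\delta_k)$.
\end{proposition}
Both statements are proved in Appendix~\ref{app:slow}. By (P3),
\begin{equation}\label{eq:R}
 |\log R_k-kT|\le\sum_{i\ge0}\delta_i .
\end{equation}
A summable sequence $(\delta_k)$ thus loses only a constant factor.

\subsection{Rigidity of near-worst trajectories}\label{sec:rigid}

\begin{theorem}[Rigidity]\label{thm:turnpike}
Let $\kappa\ne\kappa_c$, $b>0$, $\eta>0$ and $M\ge0$. There is
$N_0=N_0(\kappa,b,\eta,M)$ with the following property. Suppose that a
trajectory in some $\R^d$ has $\norm{S_0}\le2$ and $\norm{S_N}\ge b\rho^N$.
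Then for all but at most $N_0$ integers $K\in[M,N]$ there are $a>0$ and a
linear isometry $U:\R^{d_*}\to\R^d$ such that
\begin{equation}\label{eq:close}
 \norm{x_k-aUX_k}\le\eta\rho^k,\qquad
 |h_k-a^2H_k|\le\eta\rho^{2k}\qquad(|k-K|\le M).
\end{equation}
\end{theorem}
Appendix~\ref{app:rigid} contains the proof.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa\ne\kappa_c$. Apply Proposition~\ref{prop:slow} to each path of
Theorem~\ref{thm:PT}(a), with $\delta_k=|T|e^{-\theta(k-k_0)}$ for
$k\ge k_0$. By \eqref{eq:R},
$\norm{x_k}^2\ge h_k+h_k^*\ge ce^{2kT}$. Lemma~\ref{lem:interp} provides
the functions in (a) and (c), and \eqref{eq:upper} gives the upper bound.
At $\kappa_c$, part (c) is Proposition~\ref{prop:seed}, part (a) is the
example of Appendix~\ref{app:scalar}, and part (b) is empty.

For (b), let $\Gamma_d(N)$ be the supremum of $\norm{S_N}$ over
trajectories in $\R^d$ with $\norm{S_0}=1$. It is finite by
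\eqref{eq:upper}. It is submultiplicative because $\cS$ is invariant under
$\psi\mapsto\lambda^{-2}\psi(\lambda\,\cdot)$. Apply
Theorem~\ref{thm:turnpike} with $b=1/2$, $\eta=1$ and $M=0$, and fix
$n>N_0$. There is no linear isometry $\R^{d_*}\to\R^d$, so
$\Gamma_d(n)\le\rho^n/2$. Submultiplicativity gives (b) with
$\bar\rho=2^{-1/n}\rho$.
\end{proof}

\section{Conclusion}
Away from $\kappa_c$, the worst-case rate under Polyak's tuning requires
exactly two dimensions for each optimal frequency, and the start from rest
requires no further dimension. Long near-worst trajectories all pass close
to the same wave, which is why $W_N/\rho^N$ converges.

The gap in Theorem~\ref{thm:main}(b) and the limit in
Theorem~\ref{thm:limit} come from compactness, and we have not computed
them. It remains open to find the exact rates for $d<d_*$, and in
particular to decide whether the planar rate equals $\rs$ throughout
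$(\kappa_1,\kappa_2)$. We also do not know whether $W_N$ converges at
$\kappa_c$.

\appendix
\section{Explicit trajectories from rest}

\subsection{The planar function}\label{app:seed}
\begin{proof}[Proof of Proposition~\ref{prop:seed}]
\emph{The function.} Put
\[
 \mathsf m=\tfrac12\bigl(\varphi\varpi+(\varphi\varpi)^{-1}\bigr)
 =\tfrac14(-\sqrt5+\ii\sqrt3),\qquad P=1+\mathsf m,\qquad Y=1-\mathsf m.
\]
Then $|\mathsf m|^2=1/2$ and $P\bar Y=e^{\ii\pi/3}$. Also
$-\arg Y=\arctan\bigl(\sqrt3/(4+\sqrt5)\bigr)$ lies in $(\pi/12,\pi/6)$.
Regard $P$ and $Y$ as real column vectors and set
\[
 \mathsf H_+=-I+\frac{PP^\top}{\Rea P},\qquad
 \mathsf H_-=I-\frac{YY^\top}{\Rea Y}.
\]
Both symmetric matrices map $1$ to $\mathsf m$. The vector $P$ is an
eigenvector of $\mathsf H_+$, and $Y$ is one of $\mathsf H_-$. The
corresponding eigenvalues lie in $(-1,1)$ because $|\mathsf m|<1$. The
other eigenvalues are $-1$ and $1$.

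On the wedge $\arg Y\le\arg x\le\arg P$, of angle $\pi/3$, define
$\psi(x)=\frac12\ip x{\mathsf H_\pm x}$ for $\pm\Ima x\ge0$. Extend $\psi$
to the plane by the group generated by the reflections in the two walls.
Each wall is an eigenline of the adjacent quadratic, so that quadratic
continues unchanged across it. The two gradients agree on the positive
real axis. Thus $\psi$ is $C^1$ and piecewise quadratic with Hessians of
norm one, and $\psi\in\cS$. It is positively homogeneous of degree two and
invariant under multiplication by $\varpi$.

The two formulas hold for $2\arg Y\le\arg x\le2\arg P$, hence for
$-\pi/6\le\arg x\le\pi/3$. Write $x=a+\ii\sqrt3v$ and $A=a+3v$. The
interior of the latter sector is
\begin{equation}\label{eq:sector}
 A>\max(0,4v),
\end{equation}
and there
\[
 4\nabla\psi(x)=(-\sqrt5a+3v)+\ii\sqrt3\Bigl(a+\frac{3\sqrt5v-32|v|}{11}\Bigr).
\]

\emph{Reduction to scalar recurrences.} Write $x_k=(q\varpi)^k\xi_k$ with
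$\xi_k=a_k+\ii\sqrt3v_k$, and put $A_k=a_k+3v_k$. Then $\xi_0=1$,
$\xi_{-1}=q\varpi$, and \eqref{eq:rec} reads
$\varpi\xi_{k+1}+\bar\varpi\xi_{k-1}=2\nabla\psi(\xi_k)$. As long as
$\xi_k$ satisfies \eqref{eq:sector}, the real and imaginary parts give
\begin{align*}
 a_{k+1}-\sqrt5a_k+a_{k-1}&=-3(v_{k+1}+v_k-v_{k-1}),\\
 a_{k+1}-a_k-a_{k-1}&=v_{k+1}+v_{k-1}+(3\sqrt5v_k-32|v_k|)/11.
\end{align*}
Put $J_k=A_k-\varphi(A_{k-1}-6v_{k-1})$, so that $J_0=1+2\varphi q$. The
first equation says that $J_{k+1}=J_k/\varphi$. Moreover,
\[
 J_{k+1}+J_k/\varphi=a_{k+1}-a_k-a_{k-1}+3(v_{k+1}+\sqrt5v_k+v_{k-1}).
\]
With $F_k=J_{k+1}/2=\bigl(q+\frac1{2\varphi}\bigr)\varphi^{-k}$, the two
equations therefore become
\begin{equation}\label{eq:vA}
 v_{k+1}=F_k-v_{k-1}-\nu(v_k)v_k,\qquad
 A_{k+1}=\varphi(A_k-6v_k)+2F_k.
\end{equation}
Here $v_{-1}=q/2$, $v_0=0$, $A_0=1$, and
\[
 \nu(v)=\begin{cases}
 \nu_+=(9\sqrt5-8)/11\in(1.10,1.11),&v\ge0,\\
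 \nu_-=(9\sqrt5+8)/11\in(2.55,2.56),&v<0.
 \end{cases}
\]
We show that for every $q\in[0,1]$ the solution of \eqref{eq:vA} satisfies
\eqref{eq:sector} at all $k\ge0$. By induction it is then the trajectory.

\emph{Six steps.} For all $q\in[0,1]$ we have $v_1>0>v_2$. Hence $v_3$ is
affine in $q$, and it vanishes at one point $q_\circ\approx0.6626$.
Iterating \eqref{eq:vA} gives the following elements of
$\mathbb Q(\sqrt5)$, shown with error less than $10^{-3}$. The zero entry
is exact.
\begin{center}
\begin{tabular}{ccrrrrrr}
\toprule
$q$&&$k=1$&$2$&$3$&$4$&$5$&$6$\\
\midrule
$0$&$v_k$&$0.309$&$-0.150$&$0.192$&$0.011$&$-0.159$&$0.423$\\
&$A_k$&$2.236$&$1.000$&$3.307$&$3.636$&$5.863$&$11.087$\\
\midrule
$q_\circ$&$v_k$&$0.640$&$-0.105$&$0$&$0.335$&$-0.227$&$0.334$\\
&$A_k$&$3.561$&$0.747$&$2.973$&$5.269$&$5.560$&$11.376$\\
\midrule
$1$&$v_k$&$0.809$&$-0.083$&$-0.098$&$0.641$&$-0.418$&$0.546$\\
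&$A_k$&$4.236$&$0.618$&$2.803$&$6.100$&$4.028$&$10.813$\\
\bottomrule
\end{tabular}
\end{center}
On each of $[0,q_\circ]$ and $[q_\circ,1]$, no $v_k$ in the table has
opposite signs at the endpoints. By induction on $k$, all entries are
affine in $q$ on each interval, so linear inequalities between them need
only be checked at these three values. This gives \eqref{eq:sector} for
$k\le6$, and also $A_6-6v_6/\varphi>8.7$.

\emph{Growth of $v_k$.} Put $B_6=1/3$ and $B_{k+1}=\frac43B_k+F_k$. We
claim that for $k\ge6$,
\begin{equation}\label{eq:polygon}
 v_{k-1}\ge-\tfrac43B_k,\qquad
 -\tfrac9{10}B_k\le v_k\le\tfrac53B_k,\qquad
 -\tfrac34B_k\le v_{k-1}+v_k\le B_k.
\end{equation}
The table gives this at $k=6$. Assume it at $k$, and put
$(u,v)=(v_{k-1},v_k)/B_k$ and $w=-u-\nu(v)v$. If $v\ge0$, then
\[
 w=-(u+v)-(\nu_+-1)v\in[-1.19,\,0.75],\qquad
 -1\le-(u+v)\le v+w\le-u\le\tfrac43 .
\]
If $v<0$, then
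\[
 w=-(u+v)+(\nu_--1)|v|\in[-1,\,2.16],\qquad
 v+w=-(u+v)+(\nu_--2)|v|\in[-1,\,1.26].
\]
In both cases the pair $(v,w)$ satisfies the bounds \eqref{eq:polygon}
with $4/3$ in place of $B_k$. Since $v_{k+1}=B_kw+F_k$ and $F_k>0$, the
claim follows at $k+1$.

The quantity $B_k+F_k/(\frac43-\frac1\varphi)$ is multiplied by $4/3$ at
each step, and $F_6<0.073$. Hence $B_k\le\bar B_k:=0.44\,(4/3)^{k-6}$.

\emph{Growth of $A_k$.} Put $E_k=A_k-6v_k/\varphi$. By \eqref{eq:vA},
\begin{equation}\label{eq:E}
 E_{k+1}=\varphi E_k-\frac6\varphi(v_k+v_{k+1})+2F_k.
\end{equation}
Since $\frac43(18+6/\varphi)<18\varphi$, we get
$E_{k+1}-18\bar B_{k+1}\ge\varphi(E_k-18\bar B_k)$ for $k\ge6$. As
$E_6>8.7$,
\[
 E_k\ge18\bar B_k+0.7\,\varphi^{k-6}\qquad(k\ge6).
\]
Together with $|v_k|\le\frac53\bar B_k$, this proves \eqref{eq:sector} for
all $k$. Because $4/3<\varphi$, we have $\varphi^{-k}v_k\to0$, and by
\eqref{eq:E} the increments of $\varphi^{-k}E_k$ are summable. Its limit
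$a$ is at least $0.7\,\varphi^{-6}$. Therefore
$\varphi^{-k}\xi_k\to a>0$.

Finally, Euler's identity and \eqref{eq:h} give
$h_k=h_k^*=\frac12(\norm{x_k}^2-\norm{\sigma_k}^2)$. This is positive,
because $\xi_k$ is not orthogonal to $P$ when $v_k\ge0$, nor to $Y$ when
$v_k\le0$. After division by $(\varphi q)^{2k}$ it tends to $a^2/4$, which
gives the uniform lower bound.
\end{proof}

\subsection{The scalar function at the threshold}\label{app:scalar}
The scalar three-cycle at $\kappa_c$ is due to Badithela and
Seiler~\cite{BS}. We give a trajectory from rest that approaches such a
cycle. Let $q=1/\varphi$ and
\[
 f'(x)=\frac{L+\mu}2x-\frac{L-\mu}2\Bigl(\frac1{2q}-|x|\Bigr).
\]
The slopes of $f'$ are $\mu$ and $L$, so $f\in\cF(\R)$. Its minimizer is
$x^\star=q^2>0.38$, and \eqref{eq:hb} reads
\begin{equation}\label{eq:lozi}
 x_{k+1}=1-2q|x_k|-q^2x_{k-1}.
\end{equation}
This has the three-periodic solution
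$(\bar x_0,\bar x_1,\bar x_2)=(-1,0,\varphi^2)/\sqrt5$. Let
$\lambda=5-2\sqrt6$, a root of $\lambda^2-10\lambda+1$, and define
\[
 (s_{-1},s_0,s_1)=(2\lambda-21,\ \lambda-8,\ 5),\qquad s_{k+3}=\lambda s_k.
\]
Then $s_2=-2-\lambda$ and $s_3=2\lambda-1$. Hence $s_{k+1}+s_{k-1}$ equals
$2s_k$ if $3\mid k$, and $-2s_k$ otherwise. Put
\[
 x_k=\bar x_k+\epsilon q^ks_k,\qquad
 \epsilon=\frac{\varphi}{s_0-\varphi s_{-1}}\in(0.062,0.064).
\]
Since $\bar x_{-1}-\bar x_0=\varphi$, we have $x_{-1}=x_0$. For $j\ge0$,
\[
 x_{3j}<0,\qquad 0<x_{3j+1}<0.2,\qquad x_{3j+2}>1.
\]
With these signs, the recurrence for $s_k$ shows that $(x_k)$ solves
\eqref{eq:lozi}. It satisfies $|x_k-x^\star|>0.18$ for all $k\ge0$.

\section{Deformation along a spectral path}\label{app:slow}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $\varsigma<1$ be a Lipschitz constant of $V$. Since $t(|T|)=T$,
\[
 \operatorname{sgn}(T)\,t(\tau)\ge\tau+(1-\varsigma)(|T|-\tau)\ge(1-\varsigma)|T|.
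\]
By (P2), $\bar g>0$ for $\tau>0$, and $\bar g=1/2$ at $\tau=0$. Hence
$|\gamma|<\bar g\,|\sinh t(\tau)|$ on the whole closed interval.
Compactness, \eqref{eq:wave} and \eqref{eq:waveD} give
$\bar g,h_0,h_0^*\ge c$.

Keep $u$, $\gamma$ and the spectrum at their values at $\tau$, and let $s$
increase from $\tau$ to $|t(\tau)|$ in \eqref{eq:slack}. The slacks start
nonnegative by (P2) and end at those of $X^\tau$. From
$\chi_m=\sum_{j=0}^{m-1}\cosh((m-1-2j)s)$ we get $\chi_m\ge m$ and, for
$s>0$,
\[
 0\le\chi_m'=\frac{m\cosh ms-\chi_m\cosh s}{\sinh s}
 \le\frac{m(\cosh ms-1)}{\sinh s}.
\]
As $|\gamma|\le\bar g\sinh s$, both $\partial_s\ell_m$ and
$\partial_s\upsilon_m$ are at least
\[
 \bar gm\sinh ms-|\gamma|\chi_m'\ge\bar gm(1-e^{-ms})\ge\bar g(1-e^{-s}).
\]
This is nonnegative, and at least $c$ on the upper half of
$[\tau,|t(\tau)|]$. That interval has length at least
$(1-\varsigma)(|T|-\tau)$. Integration completes the proof.
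\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
We choose constants $c_0,C_0$, a lag $M$, the speed $\theta$ and a
switching time $K$, in this order. Let $a$ be the limit in
Proposition~\ref{prop:seed}. Put $\tau_k=|T|-\delta_k$,
$\phi_{jk}=\sum_{0\le i<k}\omega_j(\tau_i)$, and
\[
 \tilde x_k=aR_k\bigl(b_j(\tau_k)e^{\ii\phi_{jk}}\bigr)_{j\le r},\qquad
 \tilde h_k=a^2R_k^2H_0^{\tau_k}.
\]
For $k\le k_0$ this is $(aX_k^0,a^2H_k^0)$. We use the same formula for
$k<0$, with $\tau_k=0$.

If $n\theta\le1$ and $|i-k|\le n$, then
$|\tau_i-\tau_k|\le2n\theta\delta_k$. Let $O_k$ rotate the $j$th plane by
$\phi_{jk}$. Since the path is Lipschitz, for $|i-k|\le n$ we have
\begin{equation}\label{eq:frozen}
 \norm{\tilde x_i-aR_kO_kX^{\tau_k}_{i-k}}\le C_n\theta\delta_kR_k,\qquad
 |\tilde h_i-a^2R_k^2H^{\tau_k}_{i-k}|\le C_n\theta\delta_kR_k^2 .
\end{equation}

\emph{Long lags.} By \eqref{eq:frozen} with $n=1$ and
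Lemma~\ref{lem:path}, for all small $\theta$ the data of
$(\tilde x,\tilde h)$ satisfy
\begin{equation}\label{eq:data}
 \norm{p_k},\norm{y_k}\le C_0R_k,\qquad h_k,h_k^*\ge c_0R_k^2,
\end{equation}
with $c_0,C_0$ independent of $\theta$, $k_0$ and $(\delta_k)$. Adjust
these constants so that \eqref{eq:data}, with $R_k=(\varphi q)^k$, also
holds for the trajectory of Proposition~\ref{prop:seed} and holds strictly
for $aX^0$. By Lemma~\ref{lem:path}, $|\log(R_i/R_j)|\ge c|i-j|$. Hence
there is $M$ such that any two data satisfying \eqref{eq:data} have
\begin{equation}\label{eq:long}
 D_{ij}\ge c_0(R_i^2+R_j^2)-C_0^2R_iR_j\ge R_iR_j\qquad(|i-j|>M).
\end{equation}

\emph{Short lags.} Use \eqref{eq:frozen} centered at $i$ with $n=M+1$.
Together with \eqref{eq:waveD} and Lemma~\ref{lem:path}, it gives
\[
 \tilde D_{ij}\ge(c-C_M'\theta)\,\delta_iR_iR_j\qquad(0<|i-j|\le M).
\]
Fix $\theta$ so small that the first factor is at least $c/2$.

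\emph{The switch.} Put $k_0=K+M+2$. For $k\le K$ let $(x_k,h_k)$ be the
trajectory of Proposition~\ref{prop:seed} in the first plane. For $k>K$
let it be $(\tilde x_k,\tilde h_k)$. The data at $k<K$ belong to the first
sequence, and those at $k>K+1$ belong to the second. So $D_{ij}\ge0$ within
each of these two ranges.

Divide the vectors by $(\varphi q\varpi)^K$ and the values by
$(\varphi q)^{2K}$. As $K\to\infty$, the data at times
$K-M,\dots,K+M+1$ then converge to those of $aX^0$ at times
$-M,\dots,M+1$. That wave satisfies \eqref{eq:data} strictly, and it has
$D_{ij}>0$ for $i\ne j$ by Lemma~\ref{lem:path}. Fix $K$ so large that
these finitely many inequalities hold for $(x,h)$. This choice does not
depend on $(\delta_k)$.

All pairs with $|i-j|\le M$ are now covered. The bounds \eqref{eq:data}
hold at every time, so \eqref{eq:long} covers the other pairs. The
sequence is therefore admissible, and the stated estimates are those
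obtained above.
\end{proof}

\section{Tight sequences and near-worst trajectories}\label{app:rigid}
Throughout, $\kappa\ne\kappa_c$, so $\rho\ne1$. Let $\mathsf S$ be the
forward shift of sequences, and put
\[
 \Pi(\zeta)=\prod_{\omega\in\Omega}(\zeta^2-2\zeta\cos\omega+1),\qquad
 \hat x_k=\rho^{-k}x_k,\qquad \hat h_k=\rho^{-2k}h_k.
\]

\begin{lemma}[Tight sequences]\label{lem:tight}
Let $(x_k,h_k)_{k\in\Z}$ be a sequence in a real Hilbert space with
$\hat h$ bounded and $\Pi(\mathsf S)\hat x=0$. Assume that for every $k$ we
have $D_{k,k+1}=0$, and $D_{k+m,k}=0$ whenever $w_m>0$. Then there is
$a\ge0$ such that
\[
 \ip{x_k}{x_l}=a^2\ip{X_k}{X_l},\qquad h_k=a^2H_k\qquad(k,l\in\Z).
\]
\end{lemma}
\begin{proof}
Let $\mathcal Z=\{\rho e^{\pm\ii\omega}:\omega\in\Omega\}$. The roots of
$\Pi$ are simple, so $x_k=\sum_{z\in\mathcal Z}a_zz^k$, where the vectors
$a_z$ lie in the complexified space and $a_{\bar z}=\overline{a_z}$. A dot
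denotes the complex bilinear extension of the inner product. In $p_k$ and
$y_k$ the coefficient $a_z$ is multiplied, respectively, by
\[
 P(z)=\frac{(z+q)^2}{2qz}\qquad\text{and}\qquad Y(z)=-\frac{(z-q)^2}{2qz}.
\]
Both factors are nonzero, since $z$ is not real. The values $h_k$ cancel in
the cycle sum
\[
 \Sigma_m(k):=D_{k+m,k}+\sum_{j=1}^mD_{k+j-1,k+j}
 =\sum_{j=1}^m\ip{y_{k+j}-y_k}{p_{k+j}-p_{k+j-1}},
\]
and this sum vanishes for all $k$ when $w_m>0$. We first show that
\begin{equation}\label{eq:cross}
 a_z\cdot a_{z'}=0\qquad\text{unless }z'=\bar z.
\end{equation}
We use the linear independence of geometric sequences with distinct ratios.

\emph{One point in $\Omega$.} Let $z=\rho e^{\ii\omega_1}$. Since
$\pi/2<\omega_1<\pi$, the ratios $z^2$, $\bar z^2$ and $\rho^2$ are
distinct. The coefficient of $z^{2k}$ in $\Sigma_3(k)$ is
$(a_z\cdot a_z)P(z)Y(z)(z-1)^2$ times
\[
 \sum_{0\le i\le j\le2}z^{i+j}=(1+z^2)(1+z+z^2).
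\]
This polynomial has all its zeros on the unit circle. Hence
$a_z\cdot a_z=0$, which is \eqref{eq:cross}.

\emph{Two points in $\Omega$.} Theorem~\ref{thm:PT}(c) gives
$118^\circ<\omega_1<121^\circ$ and $73^\circ<\omega_2<77^\circ$. Up to sign
and multiples of $360^\circ$, the angles $\omega_1-\omega_2$, $2\omega_1$,
$2\omega_2$ and $\omega_1+\omega_2$ lie, respectively, in
\[
 (41^\circ,48^\circ),\qquad(118^\circ,124^\circ),\qquad
 (146^\circ,154^\circ),\qquad(162^\circ,169^\circ).
\]
The eight products $zz'$ over unordered pairs with $z'\ne\bar z$ are
therefore distinct, and none equals $\rho^2$. Now $w_2$ and $w_3$ are both
positive, so
\begin{equation}\label{eq:orth}
\begin{aligned}
 0&=\Sigma_3(k)-\Sigma_2(k+1)=\ip{y_{k+1}-y_k}{p_{k+3}-p_k},\\
 0&=\Sigma_3(k)-\Sigma_2(k)=\ip{y_{k+3}-y_k}{p_{k+3}-p_{k+2}}.
\end{aligned}
\end{equation}
Put $Q=Y/P$ and $E(z)=1+z+z^2$. The pair $\{z,z'\}$ contributes
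\[
 (a_z\cdot a_{z'})\,P(z)P(z')(z-1)(z'-1)\,(zz')^k\,\mathsf B(z,z')
\]
to the two right-hand sides, or half of this if $z=z'$, where
\[
 \mathsf B(z,z')=
 \begin{pmatrix}E(z')&E(z)\\ z'^2E(z)&z^2E(z')\end{pmatrix}
 \begin{pmatrix}Q(z)\\Q(z')\end{pmatrix}.
\]
Suppose that $\mathsf B(z,z')=0$. Then the matrix is singular, so
$E(z)/z=\pm E(z')/z'$. The plus sign gives $z'=z$, because $|zz'|\ne1$.
The first entry of $\mathsf B$ is then $2Q(z)E(z)\ne0$, a contradiction.
For the minus sign write $z=\rho e^{\ii\omega}$, $z'=\rho e^{\ii\omega'}$
and $\zeta=e^{\ii\omega}+e^{\ii\omega'}$. The equation becomes
$\rho\zeta+\bar\zeta/\rho=-2$. As $\rho\ne1$, the number $\zeta$ is real
and negative. Then $e^{\ii(\omega+\omega')}=\zeta/\bar\zeta=1$. We have
shown that
\begin{equation}\label{eq:B}
 \mathsf B(z,z')=0\quad\Longrightarrow\quad z'=\bar z\ \text{ and }\ \Rea z<0.
\end{equation}
This proves \eqref{eq:cross} in the second case.

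\emph{Masses and values.} Put $z_j=\rho e^{\ii\omega_j}$ and
$m_j=2a_{z_j}\cdot a_{\bar z_j}\ge0$. By \eqref{eq:cross},
\[
 \ip{x_k}{x_l}=\rho^{k+l}\sum_jm_j\cos\bigl((k-l)\omega_j\bigr).
\]
If $\Omega$ has one point, take $a^2=m_1$. Otherwise the coefficient of
$\rho^{2k}$ in \eqref{eq:orth} is a homogeneous linear system for
$(m_1,m_2)$. It is nontrivial by \eqref{eq:B}, because $\Rea z_2>0$. The
extremal wave has $\ell_1=\upsilon_2=\upsilon_3=0$, so its masses
$(b_1^2,b_2^2)\ne0$ solve the same system. Hence $m_j=a^2b_j^2$ for some
$a\ge0$.

Both $(x,h)$ and $(aX,a^2H)$ have $D_{k,k+1}=0$, and their inner products
agree. Thus $h_k-a^2H_k$ is constant in $k$. It is $O(\rho^{2k})$ on all
of $\Z$, so it is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:turnpike}]
Apply \eqref{eq:upper} from time $0$ and from time $K$. This gives
\begin{equation}\label{eq:twosided}
 \norm{\hat x_k}\le C,\quad 0\le\hat h_k\le C\quad(k\ge0),\qquad
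 \norm{S_K}\ge cb\rho^K\quad(0\le K\le N).
\end{equation}

\emph{A summable defect.} We adapt the energy estimate
of~\cite[Lemma~A.6]{PT} to the certificate \eqref{eq:Phi}. Put
\[
 Z_k=\rho^{-2k-1}D_{k,k+1}+\sum_m\frac{w_m}{\chi_m}\rho^{-2k-m}D_{k+m,k}\ge0 .
\]
By \eqref{eq:D}, there are real coefficients independent of $k$ such that
\[
 Z_k=\sum_{i,j=-1}^6c_{ij}\ip{\hat x_{k+i}}{\hat x_{k+j}}
 +\sum_{i=0}^5c_i'\hat h_{k+i}.
\]
Here $\sum_ic_i'=-2\sinh T+2\sum_mw_m\sinh(mT)/\chi_m=0$. Evaluating $Z_k$
on a wave with exponent $T$ and one frequency $\omega$, and using
\eqref{eq:waveD}, we find $\sum c_{ij}\cos((i-j)\omega)=\Phi(\omega)$.

Sum $Z_k$ over $0\le k\le n$. The value terms cancel except near the two
ends. In the quadratic terms, replace $\hat x$ by the sequence $x^\circ$
that equals $\hat x$ on $[0,n]$ and zero elsewhere, and extend the sum to
all $k\in\Z$. This changes boundedly many terms, each bounded by
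\eqref{eq:twosided}. Parseval's identity and \eqref{eq:Phi} give
\[
 \sum_{k=0}^nZ_k\le C+\frac1{2\pi}\int_{-\pi}^{\pi}\Phi(\omega)
 \Bigl\|\sum_kx_k^\circ e^{-\ii k\omega}\Bigr\|^2d\omega
 \le C-c\sum_{k\in\Z}\norm{(\Pi(\mathsf S)x^\circ)_k}^2 .
\]
Let $n\to\infty$. The defects
$e_k=Z_k+\norm{(\Pi(\mathsf S)\hat x)_k}^2\ge0$ then satisfy
$\sum_{k\ge0}e_k\le C$. Consequently, for each $n\ge1$, all but at most
$n+Cn(2n+1)$ integers $K\in[0,N]$ satisfy
\begin{equation}\label{eq:good}
 K\ge n,\qquad \sum_{|k-K|\le n}e_k\le\frac1n .
\end{equation}

\emph{Compactness.} It remains to show that \eqref{eq:good} implies
\eqref{eq:close} when $n$ is large in terms of $\kappa,b,\eta,M$. If not,
choose counterexamples with $n\to\infty$, in possibly varying dimensions,
and put
\[
 x^{(n)}_k=\rho^{-K}x_{K+k},\qquad h^{(n)}_k=\rho^{-2K}h_{K+k}.
\]
By \eqref{eq:twosided}, along a subsequence all inner products
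$\ip{x^{(n)}_k}{x^{(n)}_l}$ and all values $h_k^{(n)}$ converge. The
limiting kernel on $\Z\times\Z$ is positive semidefinite, so it is the Gram
kernel of a sequence in a Hilbert space. This sequence has all
$D_{ij}\ge0$ and, by \eqref{eq:good}, all defects zero.
Lemma~\ref{lem:tight} applies to it, and $a>0$ by the last bound in
\eqref{eq:twosided}.

The vectors $X_0,\dots,X_{2r-1}$ form a basis of $\R^{2r}$, because a
nonzero real polynomial of degree less than $2r$ cannot vanish at the $2r$
points $\rho e^{\pm\ii\omega_j}$, $j\le r$. Define a linear map $L_n$ by
$L_nX_k=x^{(n)}_k$ for $0\le k<2r$. Convergence of the inner products
gives $L_n^\top L_n\to a^2I$ and $\norm{x_k^{(n)}-L_nX_k}\to0$ for every
fixed $k$. For large $n$, the map $U_n=L_n(L_n^\top L_n)^{-1/2}$ is
therefore a linear isometry, and $\norm{x^{(n)}_k-aU_nX_k}\to0$. Also
$h_k^{(n)}\to a^2H_k$. Finally $X_{K+k}=\rho^KO^KX_k$ for a fixed
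orthogonal map $O$. So \eqref{eq:close} holds with $U=U_nO^{-K}$ for large
$n$, a contradiction.
\end{proof}

\section{Convergence of the normalized worst case}\label{app:limit}
We lengthen a near-worst trajectory by inserting steps of the extremal
wave. A small orthogonal copy of a sequence from
Proposition~\ref{prop:slow} repairs the two junctions.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $\Lambda=\limsup W_N/\rho^N$, which lies in $(0,\infty)$ by
Theorem~\ref{thm:main}(a). Fix $0<\varepsilon<\min(1,\Lambda/2)$. We shall
choose an integer $M$ depending on $\varepsilon$, and then $\eta\in(0,1]$
depending on $\varepsilon$ and $M$. Let $\theta$ and $k_0$ be given by
Proposition~\ref{prop:slow} for the path to $T=\log\rho$.

Take a large $N$ and a trajectory from rest with $\norm{x_0}=1$ and
$\norm{x_N}\ge(\Lambda-\varepsilon)\rho^N$. By Theorem~\ref{thm:turnpike}
there is $K$ with $k_0+M+2\le K<N$ such that \eqref{eq:close} holds for
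$|k-K|\le M+2$. Write $\bar x_k=aUX_k$ and $\bar h_k=a^2H_k$. We have
$a\le C$ by \eqref{eq:upper} and \eqref{eq:close}. Choose an orthogonal map
$O$ of the ambient space with $\bar x_{k+1}=\rho O\bar x_k$ for all $k$.

\emph{Insertion.} For any $n\ge0$ define
\[
 (x_k',h_k')=\begin{cases}
 (x_k,h_k),&k\le K,\\
 (\bar x_k,\bar h_k),&K<k\le K+n,\\
 (\rho^nO^nx_{k-n},\ \rho^{2n}h_{k-n}),&k>K+n.
 \end{cases}
\]
Then $\norm{x_k'}\le C\rho^k$ for all $k$, and $(x',h')$ satisfies the
inequalities \eqref{eq:close} for $K-M-2\le k\le K+n+M+2$. Let
$\mathcal J=\{K,K+1,K+n,K+n+1\}$. The remaining times form at most three
intervals, and on each of them the data belong to an admissible sequence.
At the times in $\mathcal J$ we compare with the admissible sequence
$(\bar x,\bar h)$. This gives
\[
 h_k'\ge0,\qquad (h')^*_k\ge-C\eta\rho^{2k}\qquad(k\ge0).
\]
If $0<|i-j|\le M$, then either $i$ and $j$ lie in one of these intervals
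and $D'_{ij}\ge0$, or both lie within distance $M$ of $\mathcal J$. In the
latter case the same comparison gives
\begin{equation}\label{eq:deficit}
 D_{ij}'\ge-C_M\eta\rho^{i+j}.
\end{equation}

\emph{Repair.} Let $(x'',h'')$ be the sequence of
Proposition~\ref{prop:slow} for
\[
 \delta_k=|T|\exp\bigl(-\theta\operatorname{dist}(k,[0,k_0]\cup\mathcal J)\bigr).
\]
We have $\sum_k\delta_k\le C$ uniformly in $K$ and $n$. So
$c\rho^k\le R_k\le C\rho^k$ by \eqref{eq:R}. Consider the orthogonal sum
with positions $(x_k',\varepsilon x_k'')$ and values
$h_k'+\varepsilon^2h_k''$, and denote its quantities \eqref{eq:D} by a
superscript $\oplus$. If $\eta/\varepsilon^2$ is small enough, then
\[
 h_k^\oplus,\ (h^\oplus)_k^*\ge c\varepsilon^2\rho^{2k},\qquad
 \norm{p_k^\oplus},\norm{y_k^\oplus}\le C\rho^k,
\]
with constants independent of $M$, $\eta$, $K$ and $n$. Hence we can fix
$M=M(\varepsilon)$ such that
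\[
 D_{ij}^\oplus\ge c\varepsilon^2(\rho^{2i}+\rho^{2j})-C\rho^{i+j}\ge0
 \qquad(|i-j|>M).
\]
The pairs in \eqref{eq:deficit} have $i,j\ge k_0$ and
$\delta_i\ge|T|e^{-\theta M}$. For them,
\[
 D_{ij}^\oplus\ge\bigl(c\varepsilon^2e^{-\theta M}-C_M\eta\bigr)\rho^{i+j}\ge0
\]
once $\eta$ is small in terms of $\varepsilon$ and $M$. For all other
pairs both summands of $D^\oplus_{ij}$ are nonnegative.

The orthogonal sum is thus admissible. By Lemma~\ref{lem:interp} it is a
trajectory from rest, and its initial norm is $\sqrt{1+\varepsilon^2}$.
Since $\norm{x'_{N+n}}=\rho^n\norm{x_N}$,
\[
 \frac{W_{N+n}}{\rho^{N+n}}\ge\frac{\Lambda-\varepsilon}{\sqrt{1+\varepsilon^2}}
 \qquad\text{for every }n\ge0 .
\]
Letting $n\to\infty$ and then $\varepsilon\to0$ gives
$\liminf W_N/\rho^N\ge\Lambda$.
\end{proof}

\end{document}
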